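\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\supp{\operatorname{supp}}
\def\cQ{\check Q}
\newcommand{\jb}[1]{\langle #1\rangle}
\begin{document}

\centerline{\bf THE NORMAL MATRIX MODEL AT A HARD WALL:}
\centerline{\bf DRY ARCS, CONTACT POINTS AND TIPS}
\vspace*{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine local eigenvalue statistics of the normal matrix model at a hard wall. No symmetry is assumed; near the point considered, the wall and the potential are real-analytic and the potential is strictly subharmonic. Wherever the equilibrium measure has a positive line density on the wall we obtain explicit universal kernels. This includes arcs with no droplet behind them and points where the free boundary meets the wall. At a square-root end of such an arc, away from the droplet, the limit is the Airy process with independent exponential distances to the wall, and the last eigenvalue obeys the Tracy--Widom law. From the saddle point equation of Balaska and R\"uhl we deduce that all these cases occur in their model, for equal negative couplings and a suitable range of $t$.
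\end{abstract}

\section{THE MODEL}

In \cite{BR} Balaska and R\"uhl reinterpret the formal two-matrix integral of \cite{DEG}, which counts tricolored triangulations, as an integral over one normal matrix with spectrum in the unit disc. For matrices of size $N$ it reads
\begin{equation}\label{BRZ}
Z=\int_{|w_j|\le1}\prod_{j<k}|w_j-w_k|^2\prod_{j=1}^N
e^{-N[p\log(1-w_j)+q\log(1-\bar w_j)+|w_j|^2/t]}\,dA(w_j),
\end{equation}
where $dA$ is Lebesgue measure. For $p=q<0$ this is a Coulomb gas, which a charge at $w=1$ pushes against the opposite side of the circle. The wall shows up in \cite{BR} as a step function in the saddle point equation, eq.~(15) there.

We shall see in Section 6 that this equation describes a gas of mixed dimension. One part fills a droplet that leans on the wall. The rest forms a film on the wall, which extends beyond the droplet on both sides. We determine the local statistics along such a film, for a general potential and a general wall.

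Let $D\subset\C$ be the closure of a domain with $C^2$ boundary $\Gamma$. Let $Q:D\to(-\infty,\infty]$ be continuous, not identically infinite, and $C^2$ where it is finite. If $D$ is unbounded, assume $\liminf_{w\to\infty}Q(w)/\log|w|>2$. We consider $N$ points of $D$ with joint density proportional to
\begin{equation}\label{gas}
\prod_{j<k}|w_j-w_k|^2\prod_{j=1}^Ne^{-NQ(w_j)} .
\end{equation}
The equilibrium measure is the unique probability measure $\mu$ with compact support $S\subset D$ such that, for a suitable constant, the functions
\[
\cQ(w)=2\int\log|w-w'|\,d\mu(w')+{\rm const},\qquad u=Q-\cQ
\]
satisfy
\begin{equation}\label{EL}
u\ge0\ \hbox{ on }D,\qquad u=0\ \hbox{ on }S .
\end{equation}
The function $\cQ$ is continuous, $\Delta\cQ=4\pi\mu$, and $\mu$ has a bounded density in the interior of $D$ \cite{ST,HM}.

Fix $w_*\in S\cap\Gamma$. {\it Throughout we assume that $\Gamma$ and $Q$ are real-analytic near $w_*$ and that $\nu=\frac14\Delta Q(w_*)>0$.} Continuing the arclength parametrization of $\Gamma$ analytically, we get a conformal chart $w=\psi(\xi)$, $\xi=x+iy$, with $\psi(0)=w_*$, in which $D=\{y\ge0\}$. We regard $Q,\cQ,u$ as functions of $\xi$, with $Q$ continued analytically across the wall. The chart is fixed but may be taken as small as we need. Put
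\begin{equation}\label{ad}
a(x)=\tfrac12\,\partial_yu(x,0+),\qquad d(x)=\sup\{y\ge0:\ u=0\hbox{ on }[x,x+iy]\},
\end{equation}
and let $\sigma(x)$ be the density of $\mu|_\Gamma$. In the cases below $a$ and $\sigma$ exist and are continuous (Section 2).

We call $w_*$ {\it loaded} if, near $w_*$, $\mu$ dominates a positive multiple of arclength on $\Gamma$. A loaded point is {\it wet} if $d(0)>0$, {\it dry} if $a(0)>0$, and a {\it contact point} if $a(0)=d(0)=0$. We call $w_*$ {\it thin} if $S\subset\Gamma$ near $w_*$.

Universality is known in the bulk \cite{AHM} and at regular free boundaries \cite{HW}. At a hard wall, explicit kernels were first found in rotation-invariant models \cite{ZS,Seo,BS,ACC}. Cronvall and Wennman \cite{CW} removed the symmetry for a wall that bounds the two-dimensional droplet. Equilibrium measures of mixed dimension were found by Armstrong, Serfaty and Zeitouni \cite{ASZ} for the Ginibre ensemble in a half-plane, and Byun \cite{Byun} recently computed them. In Remark 5 of \cite{Byun} he leaves open whether the dry part of the wall has sine statistics, whether its ends are in the Airy class, and what happens at the contact points.

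In the following statements $\xi_j=x_j+iy_j$ are the points that lie in the chart. A rescaled process {\it converges with kernel $K$} if all its correlation functions converge, locally uniformly in the open upper half-plane, to the determinants formed with $K$. We write $\zeta=X+iY$, and $\Phi$ is the standard normal distribution function.

\begin{theorem}
Let $w_*$ be loaded, $x_N\to0$, $a=a(0)$ and $b=a+2\pi\sigma(0)$. Then the points $N(\xi_j-x_N)$ converge with kernel
\begin{equation}\label{K1}
\frac1\pi\int_a^b\tau\,e^{i\tau(\zeta-\bar\zeta')}\,d\tau .
\end{equation}
\end{theorem}

\begin{theorem}
Let $w_*$ be loaded and $x_N\to0$. Suppose that
\begin{equation}\label{sN}
s_N=\sqrt{N/\nu}\;a(x_N)-2\sqrt{N\nu}\;d(x_N)\ \longrightarrow\ s\in[-\infty,\infty).
\end{equation}
Then the points $\sqrt{N\nu}\,(\xi_j-x_N)$ converge with kernel
\begin{equation}\label{K2}
\frac{e^{-Y^2-Y'^2}}{\pi\sqrt{2\pi}}\int_s^\infty
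\frac{e^{i\tau(\zeta-\bar\zeta')-\tau^2/2}}{\Phi(-\tau)}\,d\tau .
\end{equation}
In particular, at every contact point the choice $x_N=0$ gives (\ref{K2}) with $s=0$.
\end{theorem}

Now let $w_*$ be thin and not loaded. Lemma 3 shows that $\sigma(x)\sim c_*|x|^\kappa$ on $S$, with $c_*>0$. Either $\kappa\in\{2,4,\dots\}$ and $S$ extends to both sides, or $\kappa\in\{\frac12,\frac52,\dots\}$ and $w_*$ is an end of $S$, a {\it tip}. At a tip we replace $w$ by $\bar w$ if necessary, so that $S$ lies in $x\le0$.

\begin{theorem}
Let $w_*$ be thin and not loaded, and suppose $a=a(0)>0$; this is automatic if $\kappa=\frac12$. Then the points
\[
(X_j,T_j)=\bigl((\pi c_*N)^{1/(\kappa+1)}x_j,\ 2aNy_j\bigr)
\]
converge with kernel $e^{-(T+T')/2}{\cal A}_\kappa(X,X')$, where ${\cal A}_\kappa$ depends only on $\kappa$. For $\kappa=\frac12$ it is the Airy kernel
\[
{\cal A}_{1/2}(X,X')=\int_0^\infty{\rm Ai}(X+\tau)\,{\rm Ai}(X'+\tau)\,d\tau ,
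\]
and $\max_jX_j$ converges in law to the GUE Tracy--Widom distribution.
\end{theorem}

At wet points (\ref{K1}) is the known hard-edge kernel. The new cases are the dry points, the contact points with their crossover, and Theorem 3. We also show that ${\cal A}_\kappa$ is the kernel of hermitean matrix models at a zero of order $\kappa$. We do not treat unloaded points in the closure of $S\setminus\Gamma$, unloaded thin points with $a=0$, or the complex weight $p\ne q$ in (\ref{BRZ}).

For the half-plane Ginibre ensemble in the mixed regime, all points of $S\cap\Gamma$ are loaded except two thin tips with $\kappa=\frac12$ (Theorem 2.2, Corollary 2.3 and Remark 3 of \cite{Byun}). So the three questions above are answered. The answer to the first is negative. The squared modulus of (\ref{K1}), integrated over $Y$ and $Y'$, equals
\[
\frac1{4\pi^2}\int_a^b\!\!\int_a^b\frac{4\tau\tau'}{(\tau+\tau')^2}\,e^{i(\tau-\tau')(X-X')}\,d\tau\,d\tau' .
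\]
For the sine process of the same density the fraction under the integral would be $1$.

Our method is to show that the extremal problem which defines the kernel converges. The upper bound comes from the growth of limiting holomorphic functions, and the lower bound from peaking polynomials. This scheme is that of \cite{CW}; the use of spaces of entire functions for universality goes back to Lubinsky \cite{Lub}. What we add are the a priori bounds (\ref{apr2}) and (\ref{apr3}), a peaking construction that uses only the mass of the film, and a dilation argument that needs no explicit model of the limit.

\section{THE EQUILIBRIUM POTENTIAL}

The letters $c,C$ denote positive constants independent of $N$.

\begin{lemma}
For $w_0\in S$ and $|w-w_0|\le c$ we have $\cQ(w)\le Q(w_0)+C|w-w_0|$.
\end{lemma}

\begin{proof}
Choose a disc $B=B(w_1,\delta)\subset D$ of fixed small radius with $w_0\in\partial B$. On $\partial B$ the function $|w-w_0|^2$ is affine. By Taylor's formula there is therefore an affine function $l$, of uniformly bounded slope, with $l(w_0)=Q(w_0)$ and $\cQ\le Q\le l$ on $\partial B$. The maximum principle gives $\cQ\le l+C\log^+(|w-w_1|/\delta)$ on $B(w_1,2\delta)$.
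\end{proof}

Let $w_*$ be loaded. Then $u=0$ on the real axis. Below the axis $\cQ$ is harmonic with analytic boundary values. Above it $\Delta u$ is bounded. Hence $u$ is $C^1$ up to the axis from either side, and the jump of the normal derivative gives
\begin{equation}\label{jump}
\tfrac12\,\partial_yu(x,0-)=a(x)+2\pi\sigma(x)>0 .
\end{equation}
For $Y\ge0$ define
\[
v_s(Y)=2Y^2+2sY\quad(s\ge0),\qquad v_s(Y)=2\,(Y+s/2)_+^2\quad(s\le0),\qquad v_{-\infty}=0 .
\]

\begin{lemma}
Under the hypotheses of Theorem 2 put $r=(N\nu)^{-1/2}$ and $u_N(\zeta)=Nu(x_N+r\zeta)$. Then, for some $\epsilon>0$,
\begin{equation}\label{growth}
0\le u_N(\zeta)\le CY(1+|\zeta|)\qquad(Y\ge0,\ |\zeta|\le\epsilon/r),
\end{equation}
and $u_N\to v_s(Y)$ locally uniformly in $Y\ge0$.
\end{lemma}

The classification of the limits is a case of a theorem of Shahgholian and Uraltseva \cite{SU}. We give a direct proof.

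\begin{proof}
In the upper half-disc of radius $\delta$ about $x_N$, let $H\ge0$ be the harmonic function with the boundary values of $u$. Comparison with $Cy(\delta-y)$ gives $|u-H|\le C\delta y$. By the Poisson formula, $H\le Cy\,\partial_yH(x_N)$ on the half-disc of radius $\delta/2$. Thus $u\le Cy\,(a(x_N)+\delta)$ there. Since $a(x_N)\le Cr$, this proves (\ref{growth}).

The continuous function $\partial_xu$ vanishes on the axis and on $\{u=0\}$. On $\{u>0\}$ its Laplacian is $\partial_x\Delta Q$. Hence $\Delta|\partial_xu|\ge-C$ in a half-disc, and the same barrier gives $|\partial_xu|\le Cy$, that is, $|\partial_Xu_N|\le CY$.

The odd extensions of the $u_N$ have bounded Laplacians, so every subsequence has a further subsequence converging in $C^1_{\rm loc}$. A limit $v$ satisfies (\ref{growth}), $|\partial_Xv|\le CY$, and $\Delta v=4$ on $\{v>0\}$.

We claim that $\partial_Xv=0$. Suppose $\beta=\sup\partial_Xv/Y>0$. The function $J=\beta Y-(\partial_Xv)_+$ is nonnegative and superharmonic, and $\inf J/Y=0$. Then $J_R(\zeta)=J(R\zeta)/R$ tends to $0$ in $L^1_{\rm loc}$ as $R\to\infty$. Otherwise the mean value inequality would give $J_R\ge c$ on a fixed disc, along a sequence of $R$. Comparison with the harmonic measure of that disc would give $J_R\ge cY$ near the origin, hence $J\ge cY$ everywhere. It follows that $R^{-1}(\partial_Xv)(R\zeta)\to\beta Y$ in measure and locally boundedly. Integrating over $[-\ell,0]\times[0,1]$ and using $v\ge0$, we get
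\[
\frac{\beta\ell}2\le\limsup_{R\to\infty}\,R^{-2}\int_0^1v(iRY)\,dY\le C ,
\]
which is false for large $\ell$. Hence $\partial_Xv\le0$, and by symmetry $\partial_Xv=0$.

A nonnegative $C^1$ function of $Y$ with $v(0)=0$ and $v''=4$ on $\{v>0\}$ equals $v_{s'}$ for some $s'\in[-\infty,\infty)$. Convergence of $\partial_Yu_N(0)$ gives $s'_+=s_+$. Since $u_N$ vanishes on $[0,id(x_N)/r]$, we have $s_-\le s'_-$.

For the reverse inequality suppose $u_N(\zeta_0)>0$. The function $u_N-\frac12|\zeta-\zeta_0|^2$ is subharmonic on $\{u_N>0\}$, positive at $\zeta_0$, and negative where $u_N=0$. So $u_N$ reaches $\delta^2/2$ in $B(\zeta_0,\delta)\cap\{Y\ge0\}$, for each fixed $\delta$. Therefore $u_N$ vanishes identically, for large $N$, on each compact subset of $\{0\le Y<s'_-/2\}$. This gives $s'=s$.
\end{proof}

For the thin points define, with the principal branch,
\[
\varphi_\kappa(\zeta)=\frac2{\kappa+1}\times
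\begin{cases}-\Re\zeta^{\kappa+1},&\kappa=\frac12,\frac52,\dots,\\[2pt]
{\rm sgn}(Y)\Im\zeta^{\kappa+1},&\kappa=2,4,\dots\end{cases}
\]
The next lemma is a local form of the structure theorem of \cite{DKM}.

\begin{lemma}
Let $w_*$ be thin and not loaded. Then near $\xi=0$ we have $\cQ=2\Re h+\chi$, where $h$ is holomorphic, $2\Re h=Q$ on the axis, and
\begin{equation}\label{chi}
\chi(\xi)=\pi c_*\varphi_\kappa(\xi)+O(|\xi|^{\kappa+2}),\qquad|\nabla\chi|\le C|\xi|^\kappa .
\end{equation}
Here $\kappa$, $c_*$ and $S$ are as described before Theorem 3. If $\kappa=\frac12$, then $a(0)>0$.
\end{lemma}

\begin{proof}
Subtract from $\cQ$ the real part of the holomorphic extension of $Q|_\R$. The part of the difference that is odd in $y$ is harmonic, by reflection. Let $\chi$ be the even part; this defines $h$. Then $\chi$ is subharmonic, harmonic off $S$, nonpositive on the axis and zero on $S$.

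By Lemma 1, $\chi\le C\,{\rm dist}(\cdot,S)$. By the mean value inequality, the integral of $|\chi|$ over a disc of radius $\delta$ centred on $S$ is then $O(\delta^3)$. Interior estimates show that $\nabla\chi$ is bounded.

On the axis, $\partial_x\chi=0$ almost everywhere on $S$, and $\partial_y\chi=0$ off $S$. So ${\cal R}=(\partial_x\chi-i\partial_y\chi)^2$ is a bounded holomorphic function in the upper half-disc with real boundary values. It extends to the disc, and
\[
2\pi\sigma(x)=\partial_y\chi(x,0+)=\sqrt{(-{\cal R}(x))_+}\ .
\]
As $w_*$ lies in $S$ and is not loaded, ${\cal R}$ has a zero of some finite order $2\kappa\ge1$ at $0$.

If $2\kappa$ is odd, then $w_*$ is a tip, and $\chi\le0$ on $x>0$ forces $\partial_x\chi-i\partial_y\chi=-2\pi c_*\xi^\kappa(1+O(\xi))$ with $c_*>0$. Positivity of $\sigma$ gives $\sin\pi\kappa>0$. If $2\kappa$ is even, then ${\cal R}\le0$ on the axis and $\partial_x\chi-i\partial_y\chi=-2\pi ic_*\xi^\kappa(1+O(\xi))$. Positivity of $\sigma$ makes $\kappa$ even and $c_*>0$. Integration gives (\ref{chi}).

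Finally $Q-2\Re h=2y\,\tilde a(\xi)$, with $\tilde a$ real-analytic and $\tilde a(0)=a(0)$. If $\kappa=\frac12$ and $a(0)=0$, then $u=-\pi c_*\varphi_{1/2}+O(|\xi|^2)$ is negative on the ray $\arg\xi=2\pi/3$, contrary to (\ref{EL}).
\end{proof}

If $a=a(0)>0$, the formula $u=2y\tilde a-\chi$ and (\ref{chi}) give, in a small chart,
\begin{equation}\label{ulow}
u(x+iy)\ge ay-\chi(x)\ge ay\qquad(y\ge0).
\end{equation}

\section{THE EXTREMAL PROBLEM}

We write $\|F\|^2=\int_D|F|^2e^{-NQ}dA$. The letter $P$ always denotes a polynomial of degree less than $N$.

\begin{lemma}
$|P(w)|^2\le CN^2\|P\|^2e^{N\cQ(w)}$ for all $w\in\C$.
\end{lemma}

\begin{proof}
The function $|P|^2e^{-N\cQ}$ is subharmonic off $S$ and vanishes at infinity, so it is maximal at some $w_0\in S$. By Lemma 1, $|P|\le C|P(w_0)|$ on $B(w_0,1/N)$. By Cauchy's estimate, $|P|\ge\frac12|P(w_0)|$ on $B(w_0,c/N)$. A fixed fraction of this disc lies in $D$, so $\|P\|^2\ge cN^{-2}|P(w_0)|^2e^{-NQ(w_0)}$.
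\end{proof}

In each case we shall choose a length $r=r_N\to0$, an area $A_N$, and a function $h_N$ holomorphic in the chart. With $\xi=x_N+r\zeta$ we put
\begin{gather*}
P^\sharp=A_N^{1/2}Pe^{-Nh_N},\qquad Q_N=N(Q-2\Re h_N),\qquad\cQ_N=N(\cQ-2\Re h_N),\\
dm_N=A_N^{-1}r^2|\psi'|^2e^{-Q_N}{\bf 1}_{Y>0}\,dA(\zeta).
\end{gather*}
Then $\int|P^\sharp|^2dm_N\le\|P\|^2$. If $(P_j)$ is an orthonormal basis, the points $\zeta_j$ form a determinantal process with respect to $m_N$, with kernel $k_N(\zeta,\zeta')=\sum_jP_j^\sharp(\zeta)\overline{P_j^\sharp(\zeta')}$. Moreover
\begin{equation}\label{ext}
k_N(\zeta,\zeta)=\max_{\|P\|=1}|P^\sharp(\zeta)|^2 .
\end{equation}
A function holomorphic in $\zeta$ and $\bar\zeta'$ is determined by its values on the diagonal. So if (\ref{ext}) is locally bounded and converges pointwise in a domain, Montel's theorem shows that $k_N$ converges locally uniformly there. We therefore study only the diagonal.

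Write $\jb\zeta=(1+|\zeta|^2)^{1/2}$, and $\jb w=(1+|w-\psi(x_N)|^2/r^2)^{1/2}$ for all $w\in\C$. The two are comparable in the chart. Let $\omega$ be the image in the $w$-plane of a uniform measure, of fixed mass $|\omega|$, on a fixed real interval of $\zeta$. Then, uniformly in $w$ and $N$,
\begin{equation}\label{U}
U_\omega(w):=2\int\log\frac{|w-w'|}r\,d\omega(w')=2|\omega|\log\jb w+O(1).
\end{equation}
Fix a smooth function $0\le\eta\le1$, equal to $1$ on $|\zeta|\le1$ and to $0$ on $|\zeta|\ge2$.

\begin{lemma}
Suppose there is $c>0$ such that, for every $\ell$ and all large $N$, $N\mu\ge c\,dX$ on the interval $-\ell\le\zeta\le-1$. Let $n\ge0$, and let $f$ be entire. Suppose that for every $R\ge1$ and all large $N$
\begin{equation}\label{decay}
|f(\zeta)|^2\le C\jb\zeta^{-2n-5}e^{\cQ_N(\zeta)}\qquad(|\zeta|\le2R),
\end{equation}
with $C$ independent of $R$. Put $F=\eta(\zeta/R)f(\zeta)e^{Nh_N}$, extended by zero. Then for large $N$ we have $F=P+E$, with
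\begin{equation}\label{horm}
\int_\C|E|^2e^{-N\cQ}\jb w^{2n}dA(w)\le Cr^2/R
\end{equation}
and $C$ independent of $R$.
\end{lemma}

\begin{proof}
Choose $\omega\le N\mu$ as in (\ref{U}), with $|\omega|=n+2$. Then $\Psi=N\cQ-U_\omega$ is subharmonic in $\C$. H\"ormander's theorem (\cite{Hor}, Theorem 4.4.2), in the variable $(w-\psi(x_N))/r$, gives a solution of $\bar\partial E=\bar\partial F$ with
\[
\int|E|^2e^{-\Psi}\jb w^{-4}dA\le r^2\int|\bar\partial F|^2e^{-\Psi}dA .
\]
The integrand on the right is supported in $R\le|\zeta|\le2R$, a set of area $O(r^2R^2)$. By (\ref{U}) and (\ref{decay}) it is $O((rR)^{-2}R^{-1})$ there. This proves (\ref{horm}). The function $P=F-E$ is entire. Since $\cQ=2\log|w|+O(1)$ at infinity, (\ref{horm}) makes it a polynomial of degree less than $N$.
\end{proof}

Suppose in addition that $m_N$ converges vaguely on $\C$ to a measure $m$, and that
\begin{equation}\label{small}
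\|E\|^2\le CA_N/R .
\end{equation}
Then $\limsup A_N^{-1/2}\|P\|\le\|f\|_{L^2(m)}+CR^{-1/2}$. Let $\zeta_0$ be a point near which the $\cQ_N$ are uniformly bounded above. As $E$ is holomorphic in $|\zeta|<R$, the mean value inequality and (\ref{horm}) give $A_N^{-1/2}P^\sharp(\zeta_0)=f(\zeta_0)+O(R^{-1/2})$. Letting $N\to\infty$ and then $R\to\infty$, we obtain
\begin{equation}\label{lower}
\liminf_{N\to\infty}k_N(\zeta_0,\zeta_0)\ge|f(\zeta_0)|^2\big/\|f\|^2_{L^2(m)} .
\end{equation}
If $A_N=r^2$, then (\ref{small}) follows from (\ref{horm}), because $\cQ\le Q$ on $D$.

\section{THE LOADED POINTS}

Here the limit measure will be $dm=e^{-Q_\infty(Y)}{\bf1}_{Y>0}\,dA$, with $Q_\infty=0$ or $Q_\infty=2Y^2$. By the Paley--Wiener theorem for strips, a holomorphic $f\in L^2(m)$ has the form
\begin{equation}\label{PW}
f(\zeta)=\int\hat f(\tau)e^{i\tau\zeta}d\tau,\qquad
\|f\|_{L^2(m)}^2=2\pi\int|\hat f(\tau)|^2M(\tau)\,d\tau,
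\end{equation}
where $M(\tau)=\int_0^\infty e^{-2\tau Y-Q_\infty(Y)}dY$. If $\hat f$ is supported in an interval $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\frac{|f(\zeta)|^2}{\|f\|^2_{L^2(m)}}\le\frac1{2\pi}\int_I\frac{e^{-2\tau Y}}{M(\tau)}\,d\tau .
\end{equation}
The right side is approached by smooth $\hat f$ with support in compact intervals $[\tau_1,\tau_2]$ interior to $I$. For these $f$ is entire and
\begin{equation}\label{test}
|f(\zeta)|^2\le C\jb\zeta^{-5}\exp\max(-2\tau_1Y,-2\tau_2Y).
\end{equation}

The support of $\hat f$ is read off from the growth of $f$. For $g\in C_c^\infty(\R)$ and $Y>0$,
\begin{equation}\label{pars}
\int\hat fg\,d\tau=\frac1{2\pi}\int_{\Im\zeta=Y}f(\zeta)\Bigl(\int g(\tau)e^{-i\tau\zeta}d\tau\Bigr)d\zeta .
\end{equation}
The inner integral is $O(\jb\zeta^{-3}\max_{\supp g}e^{\tau Y})$. If $|f|\le C\jb\zeta e^{-sY}$ for $Y\ge1$, we let $Y\to\infty$ and find $\supp\hat f\subset[s,\infty)$. If $f$ is entire and $|f|\le C\exp\max(-aY,-bY)$, then (\ref{pars}) holds for all real $Y$ by Cauchy's theorem. Letting $Y\to\pm\infty$ gives $\supp\hat f\subset[a,b]$.

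\begin{proof}[Proof of Theorem 1]
Take $r=1/N$ and $A_N=r^2$, and let $2\Re h_N$ be the first-order Taylor polynomial of $Q$ at $x_N$. By (\ref{ad}) and (\ref{jump}),
\[
Q_N\to0,\qquad\cQ_N\to\max(-2aY,-2bY)
\]
locally uniformly in $\C$. For $\|P\|=1$, Lemma 4 reads $|P^\sharp|^2\le Ce^{\cQ_N}$. So the $P^\sharp$ form a normal family, and any limit $f$ has $\|f\|_{L^2(m)}\le1$ and $\supp\hat f\subset[a,b]$. Applied to the maximizers in (\ref{ext}), this bounds $\limsup k_N(\zeta,\zeta)$ by the right side of (\ref{CS}), with $I=[a,b]$.

Conversely, the functions (\ref{test}) satisfy (\ref{decay}) with $n=0$. The hypothesis of Lemma 5 on $\mu$ holds because $w_*$ is loaded. So (\ref{lower}) gives the matching lower bound. Since $M(\tau)=1/(2\tau)$, the limit is (\ref{K1}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
Take $r=(N\nu)^{-1/2}$ and $A_N=r^2$. By Taylor's formula there are quadratic polynomials $h_N$ such that $Q_N\to2Y^2$ locally uniformly. By Lemma 2 and (\ref{jump}),
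\begin{equation}\label{lim2}
\cQ_N\to2Y^2-v_s(Y)\quad(Y\ge0),\qquad\cQ_N\ge Q_N+c\sqrt N\,|Y|\quad(Y\le0).
\end{equation}

Lemma 4 is now too weak by a factor $N$, because of the film. We avoid the film by working in
\[
\Omega=\{\,|\zeta|<\epsilon/r,\ \ Y>(1+|\zeta|)^{-1}\}.
\]
We claim that, for $\|P\|=1$,
\begin{equation}\label{apr2}
|P^\sharp(\zeta)|^2\le C|\zeta+i|^2e^{\cQ_N(\zeta)}\qquad(\zeta\in\Omega).
\end{equation}
For $\zeta\in\overline\Omega$ the disc of radius $(1+|\zeta|)^{-1}$ about $\zeta$ lies in $Y\ge0$, and $\Delta Q_N$ is bounded. The mean value inequality gives
\[
|P^\sharp|^2\le C(1+|\zeta|)^2e^{Q_N}=C(1+|\zeta|)^2e^{\cQ_N+u_N}.
\]
On $S$ we have $u_N=0$. On the lower boundary of $\Omega$ we have $u_N\le C$, by (\ref{growth}). So (\ref{apr2}) holds on these two sets. On $|\zeta|=\epsilon/r$ it follows from Lemma 4, since $r^2N^2\le C|\zeta|^2$ there. In $\Omega\setminus S$ the logarithm of the right side of (\ref{apr2}) is harmonic, and the maximum principle proves the claim.

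The $P^\sharp$ form a normal family in $Y>0$, and any limit $f$ has $\|f\|_{L^2(m)}\le1$. If $s$ is finite, (\ref{lim2}) and (\ref{apr2}) give $|f|\le C\jb\zeta e^{-sY}$ for $Y\ge1$. So in all cases $\hat f$ is supported in $I=\{\tau\ge s\}$, and (\ref{CS}) bounds $\limsup k_N(\zeta,\zeta)$.

For the lower bound let $s<\tau_1<\tau_2$. Since $v_s\le v_{\tau_1}$, we have $2Y^2-v_s\ge-2\tau_1Y-\tau_1^2/2$ for $Y\ge0$. With (\ref{lim2}) this shows that the functions (\ref{test}) satisfy (\ref{decay}) with $n=0$. Hence (\ref{lower}) applies. Finally $M(\tau)=\sqrt{\pi/2}\,e^{\tau^2/2}\Phi(-\tau)$, and absorbing the density of $m$ into the kernel gives (\ref{K2}).
\end{proof}

\section{THE TIPS}

We prove Theorem 3. Take $x_N=0$, $h_N=h$ from Lemma 3, and
\[
r=(\pi c_*N)^{-1/(\kappa+1)},\qquad A_N=\frac r{2aN}.
\]
By (\ref{chi}), $\cQ_N=N\chi(r\zeta)\to\varphi_\kappa$ locally uniformly, and $|\nabla\cQ_N|\le C|\zeta|^\kappa$ in the whole chart. Hence
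\begin{equation}\label{osc}
\cQ_N\hbox{ varies by }O(1)\hbox{ on }B(\zeta_0,\delta),\qquad\delta=\jb{\zeta_0}^{-\kappa}.
\end{equation}
Further $Q_N=2NrY\tilde a(r\zeta)$. So $m_N$ lives in a layer of thickness $1/(Nr)\asymp r^\kappa$, and it converges vaguely to Lebesgue measure $m$ on $\R$.

\medskip\noindent{\it The a priori bound.} We claim that in the chart, for $\|P\|=1$,
\begin{equation}\label{apr3}
|P^\sharp(\zeta)|^2\le C\jb\zeta^\kappa e^{\cQ_N(\zeta)} .
\end{equation}
Let $\omega$ be uniform on $-2\le\zeta\le-1$, with mass $\kappa/2$. Its support lies in $S$. So $A_N|P|^2e^{-N\cQ-U_\omega}$ attains its maximum $B$ over $\C$ at some $w_0\in S$. By (\ref{U}) it suffices to show $B\le C$.

If $|w_0-w_*|\ge\epsilon$, Lemma 4 gives $B\le CA_NN^2r^\kappa\le C$. Otherwise $w_0$ has a real coordinate $\zeta_0$, with $\cQ_N(\zeta_0)=0$, and $|P^\sharp(\zeta_0)|^2\asymp B/\delta$. By (\ref{osc}) and maximality, $|P^\sharp|\le C|P^\sharp(\zeta_0)|$ on $B(\zeta_0,\delta)$. Hence $|P^\sharp|\ge\frac12|P^\sharp(\zeta_0)|$ on $B(\zeta_0,c\delta)$. Since $\delta\ge cr^\kappa$, this disc has $m_N$-measure at least $c\delta$. Thus $1\ge cB$.

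\medskip\noindent{\it The limit problem.} Let ${\cal H}$ be the space of entire functions $f$ that are square integrable on $\R$ and satisfy $|f|^2\le C\jb\zeta^je^{\varphi_\kappa}$ for some $C$ and $j$. Let ${\cal H}_0$ be the subspace where one can take $j=-2\kappa-7$. Put
\begin{equation}\label{Lam}
\Lambda(\zeta)=\sup\{|f(\zeta)|^2:\ f\in{\cal H},\ \|f\|_{L^2(\R)}\le1\}.
\end{equation}
By (\ref{apr3}) and Montel's theorem, $\limsup k_N(\zeta,\zeta)\le\Lambda(\zeta)$ for all $\zeta\in\C$.

We show that ${\cal H}$ can be replaced by ${\cal H}_0$ in (\ref{Lam}). A nonzero $f\in{\cal H}$ has infinitely many zeros. Otherwise Hadamard's theorem gives $f(\zeta)\overline{f(\bar\zeta)}=\pi_1e^{\pi_2}$ with real polynomials $\pi_1,\pi_2$, and $\Re\pi_2\le\varphi_\kappa+O(\log|\zeta|)$ at infinity. Then $\deg\pi_2\le\kappa+1$. Equality is impossible, because $\kappa+1$ is either fractional or odd, and $\varphi_\kappa\le0$ on $\R$. By homogeneity it would follow that $\varphi_\kappa\ge0$ everywhere, which is false.

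Dividing $f$ by enough of its zeros, including any at the origin, we get an entire function $g$ with $g(0)=1$ and $|g|^2\le C\jb\zeta^{-j'}e^{\varphi_\kappa}$, where $j'$ is as large as we wish. For $0<\lambda<1$ put
\[
f_\lambda(\zeta)=f(\lambda\zeta)\,g(\lambda'\zeta),\qquad\lambda^{\kappa+1}+\lambda'^{\,\kappa+1}=1 .
\]
Since $\varphi_\kappa$ is homogeneous of degree $\kappa+1$, we have $f_\lambda\in{\cal H}_0$. Since $g$ is bounded on $\R$, $f_\lambda\to f$ pointwise and in $L^2(\R)$ as $\lambda\to1$. This proves the assertion.

\medskip\noindent{\it The lower bound.} Let $f\in{\cal H}_0$. Lemma 5 applies with $n=\kappa+1$, because the density of $N\mu$ in the variable $X<0$ tends to $|X|^\kappa/\pi$. We must check (\ref{small}).

Put $\tilde E=Ee^{-Nh}$, so that $\bar\partial\tilde E=f\,\bar\partial[\eta(\zeta/R)]$. The Cauchy--Pompeiu formula gives
\[
|\tilde E(\zeta_0)|^2\le C\delta^{-2}\int_{B(\zeta_0,\delta)}|\tilde E|^2dA(\zeta)+C\delta^2\sup_{B(\zeta_0,\delta)}|\bar\partial\tilde E|^2 .
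\]
With (\ref{osc}), (\ref{horm}) and (\ref{decay}) we get $|E|^2e^{-N\cQ}\le CR^{-1}\jb\zeta^{-2}$ for $|w-w_*|<\epsilon$. We integrate this against $e^{-Nu}\le e^{-Nay}$, see (\ref{ulow}). For $|w-w_*|\ge\epsilon$ we use (\ref{horm}) directly. The result is
\[
\|E\|^2\le\frac CR\Bigl(\frac rN+r^{2\kappa+4}\Bigr)\le\frac{CA_N}R .
\]
So (\ref{lower}) holds on ${\cal H}_0$, and $k_N(\zeta,\zeta)\to\Lambda(\zeta)$ on $\C$. Hence $k_N$ converges locally uniformly to a kernel ${\cal A}_\kappa$ determined by $\Lambda$, and so by $\kappa$ alone. For bounded $(X,T)$ we have $\zeta=X+iT/(2aNr)\to X$ and $dm_N=(e^{-T}+o(1))\,dX\,dT$. This is the convergence asserted in Theorem 3.

\medskip\noindent{\it The case $\kappa=\frac12$.} We identify $\Lambda$ by a Paley--Wiener argument for the Airy transform; compare \cite{LL}. The transform $\tilde f(\tau)=\int f(X){\rm Ai}(X+\tau)\,dX$ is a unitary involution of $L^2(\R)$. For $|\arg\zeta|\le\pi$ we have $|{\rm Ai}(\zeta)|\le C\exp(-\frac23\Re\zeta^{3/2})$, and $\Re(\zeta+\tau)^{3/2}$ is nondecreasing in $\tau$. So $f\in{\cal H}$ whenever $\tilde f$ has compact support in $[0,\infty)$.

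Conversely let $f\in{\cal H}_0$ and $\tau<0$. Insert in $\tilde f(\tau)$ the identity
\[
{\rm Ai}(z)=e^{i\pi/3}{\rm Ai}(e^{-2\pi i/3}z)+e^{-i\pi/3}{\rm Ai}(e^{2\pi i/3}z),\qquad z=\zeta+\tau .
\]
The first term is $O(\exp(\frac23\Re\zeta^{3/2}))$ in the closed upper half-plane, and the second in the closed lower one. After multiplication by $f$ each is $O(\jb\zeta^{-4})$ in its half-plane. Closing the contours gives $\tilde f(\tau)=0$. Therefore $\Lambda(\zeta)=\int_0^\infty|{\rm Ai}(\zeta+\tau)|^2d\tau$, and ${\cal A}_{1/2}$ is the Airy kernel.

By (\ref{apr3}) and (\ref{ulow}), the one-point function in the variables $(X,T)$ is at most
\[
C(1+|X|+T)^{1/2}\exp(-T/2-cX_+^{3/2})
\]
in the whole chart. Hadamard's inequality and dominated convergence in the Fredholm series now give
\[
{\rm Prob}\bigl(\max_jX_j\le X\bigr)\to\det(1-{\cal A}_{1/2})_{L^2(X,\infty)} .
\]
This is the Tracy--Widom law \cite{TW}, and Theorem 3 is proved.\hfill$\Box$

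\medskip
The same proof applies to a hermitean matrix model with a real-analytic confining potential $Q$, at a zero of order $\kappa$ of its density. There $\|\cdot\|$ is an integral over $\R$, $\cQ$ is Lipschitz, $A_N=r$ and $m_N=dX$. Only two estimates change. Lemma 4 holds with $N$ in place of $N^2$, which again gives $B\le C$. In $\|E\|^2$ the two terms become $r$ and $Nr^{2\kappa+4}$, the second by the mean value inequality on discs of radius $1/N$; both are $O(A_N)$. So ${\cal A}_\kappa$ is also the hermitean limit kernel. In particular, for $\kappa=2$ and $\kappa=\frac52$ it gives, up to scaling, the Painlev\'e kernels of \cite{CK} and \cite{CV} with vanishing deformation parameters.

\section{THE SADDLE POINT EQUATION}

We return to (\ref{BRZ}) with $p=q<0$. Then $D$ is the unit disc, $Q=|w|^2/t+2p\log|1-w|$ and $\nu=1/t$. With $L=1-p$, eq.~(15) of \cite{BR} reads
\begin{equation}\label{spe}
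2\,{\rm P}\!\!\int\frac{\rho(\beta)\,d\beta}{\alpha-\beta}=V'(\alpha),\qquad
V'(\alpha)=\log\frac{\alpha^2}{(L-\alpha)^2\min(t\alpha,1)} .
\end{equation}
Balaska and R\"uhl point out that the one-cut solution can become negative. We take for $\rho$ the minimizer of the logarithmic energy in the field $V$ on $[0,L]$, under the conditions $\int\rho=1$ and $0\le\rho\le1$. It is characterized by the existence of a constant such that
\[
\phi(\alpha)=2\int\log|\alpha-\beta|\,\rho(\beta)\,d\beta-V(\alpha)+{\rm const}
\]
is $\ge0$ on $\supp\rho$ and $\le0$ on $\supp(1-\rho)$ \cite{DS}.

We have $0\le V''\le2/\alpha+2/(L-\alpha)$. So $\phi$ would be strictly concave, hence positive, in a gap of $\supp\rho$. It would be strictly convex, hence negative, in a gap of $\supp(1-\rho)$. Both are impossible, so the two supports are intervals. Their intersection is a band $[\alpha_1,\alpha_2]$ on which (\ref{spe}) holds. On each side of the band $\rho$ is identically $0$ or identically $1$. We consider the regime in which the step lies inside the band:
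\begin{equation}\label{mixed}
0<\alpha_1<1/t<\alpha_2<L .
\end{equation}

This regime occurs for every $p<0$. If the minimum in (\ref{spe}) is replaced by $1$, the one-cut solution has the endpoints $\frac14(\sqrt{1-2p}\mp1)^2$, which lie in $(0,L)$. It is the minimizer for $t\ge t_*=4(\sqrt{1-2p}-1)^{-2}$, with $\phi<0$ off the band. For $t$ slightly below $t_*$ the band is close to this one, by continuity. Moreover $\alpha_1<1/t$, since otherwise $\rho$ would be that same solution, whose left endpoint is $1/t_*$.

\begin{theorem}
Let $p=q<0$ and assume (\ref{mixed}). Then $\rho$ has exactly one critical point $\alpha_*$ in $(1/t,\alpha_2)$, a nondegenerate maximum. Put
\[
\theta=|\arg(-w)|,\qquad\theta_c=\pi\rho(1/t),\qquad\theta_*=\pi\rho(\alpha_*).
\]
Then $0<\theta_c<\theta_*<\pi$, and $S\cap\Gamma$ is the arc $\theta\le\theta_*$. On this arc:
\begin{itemize}
\item[(i)] The points with $\theta<\theta_*$ are loaded. They are wet for $\theta<\theta_c$, contact points for $\theta=\theta_c$, and dry for $\theta>\theta_c$. Theorem 1 holds with
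$[a,b]=\{\alpha-1/t:\ 1/t\le\alpha\le\alpha_2,\ \pi\rho(\alpha)\ge\theta\}$.
\item[(ii)] For every $s\in\R$, Theorem 2 holds with this $s$ at the points
\[
\theta=\theta_c+\frac{s\sqrt t}{4\pi}\,\frac{\log N}{\sqrt N}.
\]
\item[(iii)] The two points $\theta=\theta_*$ are thin tips with $\kappa=\frac12$. The Tracy--Widom fluctuations have the scale $(\pi|\rho''(\alpha_*)|/2)^{1/3}N^{-2/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
Parametrize the band by the cosine of an angle and invert (\ref{spe}). Then $\pi\rho$ is a linear function of the angle, which accounts for intervals where $\rho=1$, plus the conjugate function of a Lipschitz function. So $\rho$ is H\"older continuous, and it is analytic inside the band except at $1/t$. There $V'$ is $\log^+(t\alpha)$ plus an analytic function, which gives
\begin{equation}\label{logs}
\rho(\alpha)=-\frac1{2\pi^2}\log(t\alpha)\,\log|t\alpha-1|+\hbox{analytic}.
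\end{equation}
In particular $\rho$ is strictly increasing near $1/t$. Also $0<\rho<1$ inside the band. Indeed, at a point $\alpha\ne1/t$ with $\rho=0$, Hopf's lemma for the Poisson integral of $\rho$ would give $V''<0$. At one with $\rho=1$, the same argument for $1-\rho$ would give $V''>2/\alpha+2/(L-\alpha)$.

Now put
\[
W(\alpha)=\exp\int_0^L\frac{1-\rho(\beta)}{\alpha-\beta}\,d\beta .
\]
This function is meromorphic off the band and maps the upper half-plane into the lower one. At infinity $W=1-p/\alpha+O(\alpha^{-2})$. By (\ref{spe}) its boundary values on the band are
\begin{equation}\label{bv}
W(\alpha\pm i0)=-\sqrt{\min(t\alpha,1)}\;e^{\pm i\pi\rho(\alpha)} .
\end{equation}
As $W(\infty)=1$, the maximum principle shows that $W$ has a pole. Hence $\rho=0$ on $(\alpha_2,L)$, and the only pole is a simple one at $L$.

The curve (\ref{bv}) consists of the boundary of the closed Jordan domain
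\[
S_0=\{w:\ |w|^2=t\alpha\le1,\ \alpha\in\supp\rho,\ \theta\le\pi\rho(\alpha)\}
\]
and of the arc $S_1=\{|w|=1,\ \theta\le\pi\max_{\alpha\ge1/t}\rho\}$. The upper side of the band, traversed from left to right, has an image that keeps $S_0$ on its right. By the argument principle, $W$ takes each value outside $S_0\cup S_1$ once, and no value in the interior of $S_0$. So $W$ is a conformal map of the complement of the band onto the complement of $S_0\cup S_1$, both taken in the sphere.

At a zero of $\rho'$ of order $j$ in $(1/t,\alpha_2)$, $W$ opens the angle $\pi$ to $(j+1)\pi$. Injectivity forces $j=1$, and forces the image point to be an end of $S_1$. Thus every critical point is a nondegenerate global maximum on this interval. Since $\rho$ increases at $1/t$ and vanishes at $\alpha_2$, there is exactly one. The increasing branch of $\rho$ describes the inner side of $S_1\setminus S_0$, and the decreasing branch describes the outer side of $S_1$.

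Let $\alpha(w)$ be the inverse of $W$. Define a real function $u$ outside $S_0\cup S_1$ by
\begin{equation}\label{du}
w\,\partial_wu=|w|^2/t-\alpha(w).
\end{equation}
Then $w\partial_w(Q-u)=\alpha(w)+pw/(w-1)$. This is regular at $w=1$, vanishes at $w=0$ if $0\notin S_0$, and equals $1$ at infinity. So $Q-u$ is single-valued and harmonic, and grows like $2\log|w|$.

By (\ref{bv}), the gradient of $u$ vanishes on the part of $\partial S_0$ inside the disc, and the tangential derivative vanishes on $S_1$. We may therefore normalize $u$ to vanish on the boundary, and extend it by zero to $S_0\cup S_1$. By (\ref{du}), $\Delta(Q-u)/4\pi$ has density $1/(\pi t)$ on $S_0$ and line density $(b-a)/2\pi$ on $S_1$, with $[a,b]$ as in (i). The inner normal derivative of $u$ on $S_1$ is $2a$.

It remains to check that $u>0$ in the rest of the disc. The angular derivative of $u$ is $2\Im\alpha(w)$, which is negative for $\Im w>0$. So on each circle $u$ decreases towards the negative axis, and it suffices to consider that axis. The negative radius lies in $S_0$, except for the segment $W((0,\alpha_1))$ when $\rho=0$ on $(0,\alpha_1)$. On that segment $\log(W^2/t\alpha)=-\phi'(\alpha)<0$, by the concavity of $\phi$. By (\ref{du}), $u$ decreases there to $0$ as $|w|$ grows. Hence (\ref{EL}) holds, $S=S_0\cup S_1$, and (i) follows.

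For $\theta$ near $\theta_c$, let $\alpha$ be the solution of $\pi\rho(\alpha)=\theta$ near $1/t$. On the dry side $a=\alpha-1/t$. On the wet side $d=-\frac12\log(t\alpha)$. In both cases $s_N\sim\sqrt{N/t}\,(t\alpha-1)$. By (\ref{logs}),
\[
\theta-\theta_c\sim\frac{t\alpha-1}{2\pi}\log\frac1{|t\alpha-1|},
\]
which gives (ii).

Finally, as $\theta\uparrow\theta_*$,
\[
\sigma=\frac{b-a}{2\pi}\sim\frac1\pi\Bigl(\frac{2(\theta_*-\theta)}{\pi|\rho''(\alpha_*)|}\Bigr)^{1/2}.
\]
The tips lie away from $S_0$ because $\theta_*>\theta_c$. This gives (iii).
\end{proof}

The density of \cite{BR} thus has a direct meaning in the regime (\ref{mixed}). Below the step, $\rho(\alpha)$ is the fraction of the circle $|w|^2=t\alpha$ that the droplet covers. Above the step, its superlevel sets are the frequency intervals of the film.

\end{document}
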